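\documentclass{scrartcl}

\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newtheorem{theo}{Theorem}
\newtheorem{prop}{Proposition}
\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The Server Recursion for Balanced Fairness: A~Proof by Convolution}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
  Dimensioning a pool of servers requires performance formulas that account for the constraints on job assignment.
  For a stable pool under balanced fairness, with any finite assignment graph, Bonald, Comte and Mathieu showed that the probability of an empty system and the mean numbers of jobs can be computed by removing one server at a time.
  We derive their two formulas, together with the stability condition, from a single identity:
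  the stationary measure is the convolution of that of an M/M/1 queue with an average of those of the pools with one server removed.
  The first formula says that masses multiply under convolution, and the second that means add.
  The proof needs no prior stability theorem, no conservation law and no differentiation.
  As a by-product, we show that, when jobs arriving at a given total rate are each assigned $d$ servers at random among $K$ identical servers, the uniform choice maximizes the probability of an empty system. \\[.2cm]
  \textit{Keywords:} Balanced fairness, redundancy, stochastic decomposition.
\end{abstract}

\section{Introduction}\label{sec:introduction}

In a computer cluster or a content delivery network, several servers may work on the same job, but only if they hold the data that it needs.
Some capacity can therefore remain unused while jobs accumulate elsewhere.
A basic question is how far such a pool is from a single server with the same total capacity.

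Balanced fairness \cite{BP03} is a convenient setting for this question, because its stationary measure is explicit.
The same measure describes first-come, first-served systems with exponential service times and either redundant requests \cite{G16} or parallel processing \cite{BC17}.
The difficulty is to sum it.
Shah and de Veciana \cite{SV15} did so by a recursion over sets of job classes.
Bonald, Comte and Mathieu \cite[Theorems 1 and 2]{BCM17} found a recursion over sets of \emph{servers}, which gives the probability $\psi$ of an empty system and the mean numbers of jobs, and which runs in polynomial time for many assignment graphs.
We refer to \cite{GR20} for a survey.

The simplest proof of the server recursion that we know is the original one.
It first invokes the stability theorem of \cite{BMPV06} to obtain a stationary distribution.
It then observes that conditioning on a server being idle amounts to removing this server, and combines this with the equality of the mean arrival and departure rates to get $\psi$.
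Lastly, it expresses the mean numbers of jobs through the derivatives of $1/\psi$, differentiates the recursion, and identifies the resulting terms.

Our contribution is a proof in which all these conclusions are read from one identity.
We add the unused capacity to both sides of the equation that defines balanced fairness.
Its coefficients then no longer depend on the state, and a geometric series solves it.
This expresses the stationary measure as a convolution, whether the pool is stable or not.
Its mass gives the stability condition and the recursion for $\psi$, and its mean gives the recursion for the numbers of jobs.
We keep from \cite{BCM17} the observation about idle servers, which we prove again.
The original derivation of $\psi$ is itself very short once stability and rate conservation are granted.
The saving here is that neither has to be established beforehand, and that the means require no second method.

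The ingredients have precedents.
Solving a renewal equation by a geometric series is classical, and the resulting decomposition has the same form as that of Fuhrmann and Cooper for queues with vacations \cite{FC85}.
Geometric blocks of jobs also appear in the aggregated product forms of \cite{AW14,GR20}.
The closest formula is that of Cardinaels, Borst and van Leeuwaarden \cite[Proposition 1]{CBL20}, who enumerate the orders in which classes first appear in the queue to write the joint generating function as a sum of products of geometric series.
Our argument needs neither the order of the jobs nor an enumeration.

Section \ref{sec:model} gives the definitions and Section \ref{sec:recursion} the whole proof.
Section \ref{sec:randomized}, on which the proof does not depend, applies the identity to randomized assignment and answers a question from \cite{BLS20,CBL21}.
We conclude in Section \ref{sec:conclusion}.

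\section{Resource pool}\label{sec:model}

\subsection{Model}

A pool consists of a finite set $\K$ of servers and a finite set $\I$ of job classes.
Server $k$ has capacity $\mu_k > 0$.
Jobs of class $i$ arrive according to an independent Poisson process of rate $\lambda_i > 0$ and are assigned a non-empty set $\K_i \subseteq \K$ of servers.
(A class with rate zero is simply deleted.)
Job sizes are independent and exponential with mean $1$.
We write
$$
M(\mathcal{L}) = \sum_{k \in \mathcal{L}} \mu_k, \qquad
M = M(\K), \qquad
\Lambda = \sum_{i \in \I} \lambda_i, \qquad
\rho = \frac{\Lambda}{M}.
$$
A state $x \in \N^\I$ counts the jobs of each class. We denote by $|x|$ their total number and by $e_i$ the state with a single job, of class $i$.
The servers in $\K(x) = \bigcup_{i : x_i > 0} \K_i$ are busy in state $x$, and the others are idle.

\subsection{Balanced fairness}

Balanced fairness serves class $i$ at rate $\phi_i(x) = \Phi(x - e_i)/\Phi(x)$ when $x_i > 0$, where $\Phi$ is defined by $\Phi(0) = 1$ and
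\begin{equation}\label{eq:Phi}
  M(\K(x))\, \Phi(x) = \sum_{i : x_i > 0} \Phi(x - e_i).
\end{equation}
This equation also holds at $x = 0$, where both sides vanish. The measure
$$
w(x) = \Phi(x) \lambda^x, \qquad \text{with } \lambda^x = \prod_{i \in \I} \lambda_i^{x_i},
$$
satisfies the detailed balance equations $w(x) \phi_i(x) = \lambda_i w(x - e_i)$.
The state process is irreducible and its rates are bounded, so it is stable (positive recurrent) exactly when the mass $G = \sum_x w(x)$ is finite.
Its stationary distribution is then $\pi = w/G$.

\subsection{Performance metrics}

In a stable pool, the metrics of interest are the probability $\psi = \pi(0) = 1/G$ of an empty system, the probability $\psi_k$ that server $k$ is idle, the mean number $L_i$ of class-$i$ jobs, and the total $L = \sum_i L_i$.
Mean response times follow from Little's law.

As in \cite{BCM17}, the subscript $|{-k}$ refers to the \emph{reduced pool} obtained by deleting server $k$ and all classes $i$ such that $k \in \K_i$. For these classes, $L_{i|-k} = 0$.
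A reduced pool may have no class, or even no server, in which case its only state is $0$ and its mass is $1$.

The states of the reduced pool are those in which server $k$ is idle.
At such a state, \eqref{eq:Phi} involves only states of the same kind and does not involve $\mu_k$, so it is the same equation in both pools. Hence
\begin{equation}\label{eq:reduced}
  w_{|-k}(x) = w(x)\, 1_{\{k \notin \K(x)\}}.
\end{equation}
In particular, $\psi_k = G_{|-k}/G$ in a stable pool.

\section{Recursive formula}\label{sec:recursion}

We consider any pool with at least one server. Stability is not assumed unless stated.

\subsection{Factorization}

The convolution of two measures on $\N^\I$ is $(f * g)(x) = \sum_{y + z = x} f(y) g(z)$.
Its mass, finite or not, is the product of their masses.
The convolution of two probability distributions is the law of a sum of independent vectors, so its mean is the sum of their means.

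Let $a$ be the measure that gives weight $\lambda_i/M$ to each $e_i$ and no weight to other states.
Its $n$-th convolution power $a^{*n}$ has mass $\rho^n$ and is carried by the states with $n$ jobs.

\begin{prop}\label{prop:factorization}
  We have
  \begin{equation}\label{eq:factorization}
    w = \Bigg( \sum_{n \ge 0} a^{*n} \Bigg) * \Bigg( \sum_{k \in \K} \frac{\mu_k}{M}\, w_{|-k} \Bigg).
  \end{equation}
\end{prop}

\begin{proof}
  Call $r$ the second factor. Split the total capacity between the busy and the idle servers, and apply \eqref{eq:Phi} to the former and \eqref{eq:reduced} to the latter:
  $$
  M w(x)
  = \sum_{k \in \K(x)} \mu_k w(x) + \sum_{k \notin \K(x)} \mu_k w(x)
  = \sum_{i : x_i > 0} \lambda_i w(x - e_i) + \sum_{k \in \K} \mu_k w_{|-k}(x).
  $$
  Thus $w = r + a * w$. Substituting this equation into itself gives
  $$
  w = r + a * r + \dots + a^{*(n-1)} * r + a^{*n} * w,
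  $$
  and the last term vanishes at $x$ as soon as $n > |x|$.
\end{proof}

\subsection{Probability of an empty system}

Taking masses in \eqref{eq:factorization} yields Theorem 1 of \cite{BCM17}, along with the known stability condition \cite{BMPV06,BC17}.

\begin{theo}\label{theo:empty}
  The pool is stable if and only if
  \begin{equation}\label{eq:stability}
    \sum_{i : \K_i \subseteq \mathcal{L}} \lambda_i < M(\mathcal{L})
    \quad \text{for every non-empty } \mathcal{L} \subseteq \K.
  \end{equation}
  In this case, all reduced pools are stable and
  \begin{equation}\label{eq:empty}
    \psi = (1 - \rho) \frac{M}{\sum_{k \in \K} \frac{\mu_k}{\psi_{|-k}}}
    = \frac{M - \Lambda}{\sum_{k \in \K} \frac{\mu_k}{\psi_{|-k}}}.
  \end{equation}
\end{theo}

\begin{proof}
  Since masses multiply,
  \begin{equation}\label{eq:mass}
    G = \Bigg( \sum_{n \ge 0} \rho^n \Bigg) \Bigg( \sum_{k \in \K} \frac{\mu_k}{M}\, G_{|-k} \Bigg),
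  \end{equation}
  where both factors lie in $[1, \infty]$.
  So the pool is stable if and only if $\rho < 1$ and all reduced pools are stable.
  The first condition is \eqref{eq:stability} for $\mathcal{L} = \K$.
  By induction on the number of servers, the second is \eqref{eq:stability} for the sets $\mathcal{L}$ that omit some server.
  When both hold, inverting \eqref{eq:mass} gives \eqref{eq:empty}.
\end{proof}

\subsection{Mean number of jobs}

Taking means in \eqref{eq:factorization} yields Theorem 2 of \cite{BCM17}.

\begin{theo}\label{theo:mean}
  In a stable pool, the mean numbers of jobs are finite and satisfy, for each $i \in \I$,
  \begin{equation}\label{eq:mean}
    L_i = \frac{\lambda_i + \sum_{k \in \K \setminus \K_i} \mu_k \psi_k L_{i|-k}}{M - \Lambda}
    \quad \text{and} \quad
    L = \frac{\Lambda + \sum_{k \in \K} \mu_k \psi_k L_{|-k}}{M - \Lambda}.
  \end{equation}
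\end{theo}

\begin{proof}
  By \eqref{eq:mass}, the two factors in \eqref{eq:factorization} have masses $1/(1-\rho)$ and $(1-\rho) G$.
  Dividing each by its mass and using $w_{|-k} = G \psi_k \pi_{|-k}$, we get a convolution of probability distributions:
  \begin{equation}\label{eq:decomposition}
    \pi = \Bigg( (1 - \rho) \sum_{n \ge 0} a^{*n} \Bigg) * \Bigg( \sum_{k \in \K} p_k\, \pi_{|-k} \Bigg),
    \qquad p_k = \frac{\mu_k \psi_k}{M - \Lambda}.
  \end{equation}
  Under the first one, there are $n$ jobs with probability $(1-\rho)\rho^n$, each of class $i$ with probability $\lambda_i/\Lambda$.
  Since means add,
  $$
  L_i = \frac{\lambda_i}{\Lambda} \frac{\rho}{1 - \rho} + \sum_{k \in \K} p_k L_{i|-k}
  = \frac{\lambda_i}{M - \Lambda} + \sum_{k \in \K \setminus \K_i} p_k L_{i|-k}.
  $$
  This is finite by induction on the number of servers, and summing over $i$ gives $L$.
\end{proof}

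The proof is now complete. Two comments explain the meaning of the factors in \eqref{eq:decomposition}.

\paragraph{Complete pooling}
If $\K_i = \K$ for all $i$, the reduced pools are empty and only the first factor remains.
This factor is therefore the stationary distribution of the multi-class M/M/1 queue with capacity $M$.
Its contributions to \eqref{eq:mean} can be written
$$
\frac{\lambda_i}{M - \Lambda} = \frac{\rho_i}{1 - \rho_i}
\quad \text{and} \quad
\frac{\Lambda}{M - \Lambda} = \frac{\rho}{1 - \rho},
\qquad \text{where } \rho_i = \frac{\lambda_i}{M - \Lambda + \lambda_i}.
$$
With $M - \Lambda = (1-\rho)M$, this gives the two other forms of \eqref{eq:mean} stated in \cite{BCM17}.

\paragraph{Cost of the constraints}
In any stable pool, the state is distributed as that of this M/M/1 queue plus an independent surplus.
The surplus is obtained by drawing a server $k$ with probability $p_k$, which is its share of the mean unused capacity, and then drawing the state of the pool without $k$.
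The equality $\sum_k p_k = 1$ is the conservation equation from which \cite{BCM17} starts. Here it is a consequence of the factorization.

\subsection{Toy example}

Take a stable M model \cite{G16,BCM17}, that is, three servers and two classes with $\K_1 = \{1,3\}$ and $\K_2 = \{2,3\}$.
Let $\sigma_i = \lambda_i/(\mu_i + \mu_3)$ for $i = 1,2$.
Deleting server $1$ leaves an M/M/1 queue of class-$2$ jobs with load $\sigma_2$, deleting server $2$ leaves one of class-$1$ jobs with load $\sigma_1$, and deleting server $3$ leaves no class. Therefore
$$
(p_1, p_2, p_3) = \frac{1}{\mu'} \left( \frac{\mu_1}{1 - \sigma_2}, \frac{\mu_2}{1 - \sigma_1}, \mu_3 \right),
\qquad
\mu' = \frac{\mu_1}{1 - \sigma_2} + \frac{\mu_2}{1 - \sigma_1} + \mu_3,
$$
and
$$
\psi = \frac{M - \Lambda}{\mu'}, \qquad
L = \frac{\rho}{1 - \rho} + p_1 \frac{\sigma_2}{1 - \sigma_2} + p_2 \frac{\sigma_1}{1 - \sigma_1}.
$$

\section{Randomized assignment}\label{sec:randomized}

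Because \eqref{eq:factorization} is an identity between measures, it says more than the two recursions.
We illustrate this on a pool of $K$ servers with equal capacities, in which each job is assigned $d \le K$ servers at random, independently of the state.
The classes are the subsets of $d$ servers.

\subsection{Uniform choice}

Suppose that all classes have the same rate and that $\rho < 1$.
After deleting any $K - \ell$ servers, with $\ell \ge d$, we are left with a pool of the same kind, with load
$$
\rho_{|\ell} = \rho \binom{\ell - 1}{d - 1} \Big/ \binom{K - 1}{d - 1} \le \rho.
$$
The pool is thus stable, and the law of the total number of jobs in the surplus does not depend on the server drawn.
Iterating \eqref{eq:decomposition} shows that the total number of jobs is distributed as a sum of independent geometric variables with ratios $\rho_{|d}, \ldots, \rho_{|K}$.
This explains the formulas of Gardner et al.\ \cite{G17}:
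$$
\psi = \prod_{\ell = d}^K (1 - \rho_{|\ell})
\quad \text{and} \quad
L = \sum_{\ell = d}^K \frac{\rho_{|\ell}}{1 - \rho_{|\ell}}.
$$

\subsection{Non-uniform choice}

Let $g_n = \sum_{|x| = n} w(x)$. Expanding \eqref{eq:Phi} gives
$$
g_n = \sum_{(c_1, \ldots, c_n) \in \I^n} \; \prod_{j=1}^n \frac{\lambda_{c_j}}{M(\K_{c_1} \cup \dots \cup \K_{c_j})}.
$$
This polynomial in the arrival rates is the leading term, in light traffic, of the probability of having at least $n$ jobs.
Cardinaels, Borst and van Leeuwaarden conjectured, for $d = 2$, that equal rates minimize it when the total rate is fixed \cite[Conjecture 2]{CBL21}.
Brosch, Laurent and Steenkamp stated the question for all $d$ \cite[Question 1]{BLS20} and settled the cases $n = 2$ and $(n,d) = (3,2)$.
Polak \cite{P22} reached $n \le 9$ for $d = 2$.
We are not aware of an earlier proof of the general case, which follows from the next formula.

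\begin{prop}\label{prop:clocks}
  In any pool, let $E_k$, for $k \in \K$, be independent exponential variables with rates $\mu_k$. For all $n \ge 0$,
  $$
  g_n = \frac{\E[S^n]}{n!}, \qquad \text{where } S = \sum_{i \in \I} \lambda_i \min_{k \in \K_i} E_k.
  $$
\end{prop}

\begin{proof}
  Without any server, both sides equal $1_{\{n = 0\}}$.
  By induction, it is enough to check that they obey the same recursion. Summing \eqref{eq:factorization} over the states with $n$ jobs gives
  $$
  g_n = \sum_{k \in \K} \frac{\mu_k}{M} \sum_{m=0}^n \rho^m g_{n-m|-k}.
  $$
  The minimum $\tau$ of all the $E_k$ is attained at server $k$ with probability $\mu_k/M$.
  Given this event, $\tau$ and the differences $E_\ell - \tau$, for $\ell \ne k$, are independent and exponential, with rates $M$ and $\mu_\ell$.
  Then $S$ is the sum of $\Lambda \tau$ and an independent copy of $S_{|-k}$.
  As $\E[(\Lambda\tau)^m]/m! = \rho^m$, the binomial theorem gives the same recursion for $\E[S^n]/n!$.
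\end{proof}

The minima above follow the Marshall--Olkin distribution \cite{MO67}.
When each class has a single server of its own, the formula reduces to the classical expression of the complete homogeneous symmetric polynomials as moments of sums of exponential variables (see, e.g., \cite{BTT26}).

\begin{prop}\label{prop:uniform}
  Consider $K$ servers with equal capacities and one class for each subset of $d$ servers.
  Among the non-negative vectors of arrival rates with a given sum $\Lambda$, the uniform vector minimizes $g_n$ for every $n$.
  If $\Lambda < M$, it also maximizes $\psi$ among those that make the pool stable.
\end{prop}

\begin{proof}
  Proposition \ref{prop:clocks} is an identity between polynomials in $\lambda$, so it remains true when some rates vanish.
  As $S$ is linear in $\lambda$ and non-negative, $g_n$ is convex on $\mathbb{R}_+^\I$.
  It is also invariant under permutations of the servers.
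  Averaging any vector $\lambda$ over these permutations gives the uniform vector with the same sum, so the first claim follows from Jensen's inequality.
  The second follows from $1/\psi = \sum_n g_n$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

Once the unused capacity is added to both of its sides, the definition of balanced fairness in a resource pool becomes a renewal equation.
Its solution is a convolution, whose mass and mean give the stability condition and the two recursions of Bonald, Comte and Mathieu for every finite assignment graph.

For identical servers and a common degree $d$, the same identity shows that uniform assignment minimizes each coefficient $g_n$.
This does not prove that it minimizes the number of jobs in the stochastic order at every load, as conjectured for $d = 2$ in \cite[Conjecture 1]{CBL21}.
It would be interesting to know whether the decomposition \eqref{eq:decomposition} can be used to decide this.

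\end{document}
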